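# Random birth-death Markov kernel: isospectral laws and Gaussian fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the spectrum of a large birth-death Markov kernel, with i.i.d. jump probabilities and no holding, determines the law of these probabilities up to reflection. The limiting spectral distribution determines the law up to one sign at each odd order, and these signs can really be lost: for every $q$ we construct $2^q$ absolutely continuous laws on $(0,1)$ with the same limiting spectral distribution. Hence the annealed return probabilities of a nearest-neighbour walk in an i.i.d. elliptic environment on $\mathbb Z$ need not determine the environment law up to reflection. We do not obtain uniformly elliptic examples. In contrast, every law on $[0,1]$ is determined up to reflection by the limiting spectral distribution together with the limiting covariances of the traces.

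## 1. Introduction

Let $V_2,V_3,\dots$ be independent random variables with a common law $\mu$ on $[0,1]$. The object of this paper is the random birth-death Markov kernel

$$
Q_n=\begin{pmatrix}0&1&&&\\ 1-V_2&0&V_2&&\\ &\ddots&\ddots&\ddots&\\ &&1-V_{n-1}&0&V_{n-1}\\ &&&1&0\end{pmatrix}. \tag{1.1}
$$

Its odd powers have trace zero, and we write $T_k=\frac12\operatorname{Tr}Q_n^{2k}$.

Bordenave, Caputo and Chafaï [4, Theorem 1.6 and Corollary 1.7] proved that the empirical spectral distribution of $Q_n$ converges almost surely to a deterministic symmetric measure $\nu_\mu$ on $[-1,1]$. Its moments are the annealed return probabilities of the walk on $\mathbb Z$ in the i.i.d. environment with law $\mu$. Zhang [13, Corollary 3.5] proved that the variables $n^{-1/2}(T_k-\mathbb ET_k)$ are jointly Gaussian in the limit. These results attach to $\mu$ the numbers

$$
m_k(\mu)=\lim_{n\to\infty}\frac{\mathbb ET_k}{n}=\frac12\int x^{2k}\,d\nu_\mu,\qquad 
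\Lambda_\mu(k,l)=\lim_{n\to\infty}\frac{\operatorname{Cov}(T_k,T_l)}{n}.
$$

Neither limit is universal, so one may ask whether they determine $\mu$. Reversing the order of the states shows that they cannot distinguish $\mu$ from its reflection $\check\mu$, the law of $1-V$. The question is whether anything else is lost. For the Anderson model with bounded potential the analogous question is easy: the $k$-th spectral moment is the $k$-th moment of the potential plus a polynomial in lower moments. For (1.1), each new moment enters quadratically.

Several related inverse problems have been studied. Adelman and Enriquez [1] recover the environment law from a trajectory of the walk, and Gantert and Nagel [7] recover it from the environment values seen along a trajectory. For homogeneous walks, Larsen [10] shows that most centred finitely supported step laws on $\mathbb Z$ are determined up to equivalence by their return probabilities, while Belmans, Galkin and Mukhopadhyay [3] give counterexamples on higher-dimensional lattices. Carmona and Kotani [5] characterize the Floquet exponents of stationary Jacobi matrices, without an independence requirement. To our knowledge, the injectivity of $\mu\mapsto\nu_\mu$ and of $\mu\mapsto(\nu_\mu,\Lambda_\mu)$ modulo reflection has not been considered.

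We answer both questions. The measure $\nu_\mu$ determines $\mu$ up to one explicit sign at each odd order (Theorem 3.1). For every $q$, all $2^q$ patterns of the first $q$ signs occur among absolutely continuous laws that share one spectral distribution (Theorem 3.2). The pair $(\nu_\mu,\Lambda_\mu)$, however, always determines $\mu$ up to reflection (Theorem 4.1).

The main work is in Theorem 3.2. The moment equations are easy to solve formally, but the solutions must be moment sequences of positive measures. We first give $\mu$ an atom at $1$, which cuts the chain into finite blocks. Such laws appear in Solomon [12], and a similar cutting is used for the Ising chain in [9]. For these laws the derivative of the spectral map is a matrix of convolutions plus a compact operator. This permits a Newton iteration with a positivity constraint, in the manner of Graves [8] and Robinson [11]. We then remove the atom in infinitely many steps, keeping the spectral distributions exactly equal.

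Section 2 collects algebraic identities. Section 3 treats the limiting spectral distribution, and Section 4 the fluctuations. Section 5 lists what remains open. Two technical lemmas are proved in the Appendix, Section 6.

*Notations.* We put $X=2V-1$ and
$$
M_k(\mu)=\mathbb EX^k,\qquad \lambda_k(\mu)=\mathbb E(X_1+X_2)^k,
$$
where $X_1,X_2$ are independent copies of $X$. The symbol $\|\cdot\|$ denotes the $L^1$ norm, the total variation norm, or the corresponding operator norm. The image of a measure $g$ under a map $F$ is $F_*g$. We write $[x]$ for the integer part and $x_-=\max(-x,0)$.

## 2. Preliminaries

For a real sequence $(v_1,\dots,v_n)$, let $Q$ be the $n\times n$ matrix with $Q(i,i+1)=v_i$, $Q(i,i-1)=1-v_i$ and all other entries zero. Define $T_k$ as above. Expansion of the determinant gives

$$
\Delta(t):=\det(I-\sqrt t\,Q)=\sum_B(-t)^{|B|}\prod_{i\in B}v_i(1-v_{i+1})=\big(G(v_1)\cdots G(v_n)\big)_{11}, \tag{2.1}
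$$

where $B$ runs over the subsets of $\{1,\dots,n-1\}$ without consecutive elements, and
$$
G(v)=\begin{pmatrix}1&-tv\\1-v&0\end{pmatrix}.
$$
The zeros $y_c$ of the monic polynomial $\chi(y)=y^{[n/2]}\Delta(1/y)$ will be called the *roots* of the sequence. Thus $T_k=\sum_c y_c^k$.

If all $v_i\in[0,1]$, take independent signs $\xi_i$ with $\mathbb P(\xi_i=+)=v_i$. Expanding $\prod_i(1-t\mathbf 1_{\{\xi_i=+,\,\xi_{i+1}=-\}})$ and comparing with (2.1), we get

$$
\Delta(t)=\mathbb E\,(1-t)^{\#\{i:\ \xi_i=+,\ \xi_{i+1}=-\}}. \tag{2.2}
$$

**Lemma 2.1.** *Fix $1<i<n$ and put $s=v_{i-1}+v_{i+1}-1$.*

*(i) $T_k$ has degree at most $k$ in $v_i$, and the coefficient of $v_i^k$ is $(-s)^k$.*

*(ii) For $1\le l<k$, the polynomial $T_kT_l-T_{k+l}$ has degree at most $k$ in $v_i$. If $s\ne0$, its coefficient of $v_i^k$ is $(-s)^k\widetilde T_l$. Here the tilde refers to the sequence in which $v_{i-1},v_i,v_{i+1}$ are replaced by the single entry $\tilde v=v_{i-1}v_{i+1}/s$.*

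*Proof.* By continuity we may assume $s\neq0$. Direct multiplication gives
$$
G(v_{i-1})\,\frac{dG}{dv}\,G(v_{i+1})=ts\,G(\tilde v).
$$
Hence $\chi=\chi|_{v_i=0}+sv_i\tilde\chi$, where $\tilde\chi$ is monic of degree one less than $\chi$. As $v_i\to\infty$, one root equals $-sv_i+O(1)$ and the others converge to the zeros of $\tilde\chi$. Insert this into $T_k=\sum_cy_c^k$ and $T_kT_l-T_{k+l}=\sum_{c\ne c'}y_c^ky_{c'}^l$. ∎

To compare two laws $\mu,\mu'$ we move an interface between them. Let $\mathbb E_i$ and $\operatorname{Cov}_i$ refer to (1.1) with independent $V_a$, of law $\mu'$ for $a<i$ and of law $\mu$ for $a\ge i$.

**Lemma 2.2.** *Fix $k,l$. If $i$ is far enough from $1$ and $n$, then*
$$
\mathbb E_iT_k-\mathbb E_{i+1}T_k=m_k(\mu)-m_k(\mu'),
$$
$$
\operatorname{Cov}_i(T_k,T_l)-\operatorname{Cov}_{i+1}(T_k,T_l)=\Lambda_\mu(k,l)-\Lambda_{\mu'}(k,l).
$$

*Proof.* Group closed paths by their leftmost site, as in [13, (2.5)]. Up to terms depending only on sites near the ends, $T_k=\sum_a g_{k,a}$, where $g_{k,a}$ is a fixed polynomial evaluated at $(V_a,\dots,V_{a+k})$.

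We have $\mathbb E_ig_{k,a}=\varphi(a-i)$, where $\varphi$ equals $m_k(\mu)$ far to the right and $m_k(\mu')$ far to the left. The first difference is therefore the telescoping sum $\sum_a(\varphi(a-i)-\varphi(a-i-1))$. For the second, use $\varphi(a-i)=\sum_b\operatorname{Cov}_i(g_{k,a},g_{l,b})$. ∎

Let $X,X'$ be independent and correspond to $\mu,\mu'$. Suppose that the moments of these laws agree below order $k$. Lemmas 2.1(i) and 2.2 give

$$
\begin{aligned}
m_k(\mu)-m_k(\mu')&=(-4)^{-k}\big(M_k(\mu)-M_k(\mu')\big)\,\mathbb E(X+X')^k\\
&=\tfrac14(-4)^{-k}\big(\lambda_k(\mu)^2-\lambda_k(\mu')^2\big).
\end{aligned} \tag{2.3}
$$

The second equality holds because $\lambda_k-2M_k$ is a polynomial in lower moments. For the same reason, $(M_1,\dots,M_k)\mapsto(\lambda_1,\dots,\lambda_k)$ has a polynomial inverse. Now $m_k$ is a polynomial in $M_1,\dots,M_k$, and the set of moment vectors has nonempty interior. So there are polynomials $\Phi_k$ with

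$$
m_k=\tfrac14(-4)^{-k}\big(\lambda_k^2+\Phi_k(\lambda_1,\dots,\lambda_{k-1})\big). \tag{2.4}
$$

## 3. Isospectral laws

### 3.1 Main results

We call $\mu$ and $\mu'$ *isospectral* if $\nu_\mu=\nu_{\mu'}$, that is, if $m_k(\mu)=m_k(\mu')$ for all $k$.

**Theorem 3.1.** *Let $\mu\ne\mu'$ be isospectral laws on $[0,1]$, and let $k$ be the first order at which their moments differ. Then $k$ is odd and $\lambda_k(\mu')=-\lambda_k(\mu)\neq0$. In particular, $\mu$ is determined by $\nu_\mu$ and the signs of $\lambda_1(\mu),\lambda_3(\mu),\dots$*

*Proof.* We have $\lambda_k(\mu)\ne\lambda_k(\mu')$, and their squares agree by (2.3). For even $k$ both numbers are nonnegative, which is impossible. ∎

**Theorem 3.2.** *For every $q\ge1$ there are absolutely continuous laws $\mu_\varsigma$ on $(0,1)$, indexed by $\varsigma\in\{-1,1\}^q$, which are all isospectral and satisfy*
$$
\operatorname{sgn}\lambda_{2i-1}(\mu_\varsigma)=\varsigma_i,\qquad 1\le i\le q.
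$$
*In particular, at least $2^{q-1}$ of them are distinct modulo reflection.*

### 3.2 Laws with an atom at one

Put $\gamma(h)=e^h/(1+e^h)$ and $\langle g\rangle_k=\int\gamma^kg$ for $g\in L^1=L^1(\mathbb R)$. For $f\ge0$ with $\int f=1-p\le1$, let
$$
\mu_f=p\,\delta_1+(1-\gamma)_*f.
$$
Then $\langle f\rangle_k=\mathbb E(1-V)^k$ for $k\ge1$.

By (2.1), $\Delta$ factorizes just before each site with $v_i=1$. The resulting blocks are described by *words* $\mathbf h=(h_1,\dots,h_r)\in\mathbb R^r$. Such a word stands for the sequence $(1,v_1,\dots,v_r)$ with $v_i=1-\gamma(h_i)$.

For $r\geq1$ the matrix of this sequence is irreducible, is similar to a Jacobi matrix with zero diagonal, and loses mass in its last row. Its roots are therefore simple and lie in $(0,1)$. We write them as $y_c=\gamma(\ell_c(\mathbf h))$, where $\ell_1>\dots>\ell_{[(r+1)/2]}$. Setting $t=1+\omega$ in (2.2) and dividing by $\prod v_i$, we obtain

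$$
\prod_c\big(1-\omega e^{\ell_c}\big)=\sum_{I\subset\{1,\dots,r\}}(-\omega)^{c(I)}e^{h(I)}. \tag{3.1}
$$

Here $h(I)=\sum_{i\in I}h_i$, and $c(I)$ is the number of maximal runs of consecutive integers in $I$.

For $f\in L^1$ with $\|f\|<1$, define
$$
N(f)=\sum_{r\ge1}\sum_c(\ell_c)_*f^{\otimes r}.
$$
This measure is absolutely continuous (see the Appendix), and we regard it as an element of $L^1$. If $f\ge0$ and $p>0$, blocks with words of length $r$ occur with intensity $p^2f^{\otimes r}$ per site. Hence

$$
m_k(\mu_f)=p^2\langle N(f)\rangle_k\quad(k\ge1),\qquad \langle N(f)\rangle_0\ \text{depends only on }p. \tag{3.2}
$$

To describe the derivative of $N$, set
$$
Z(\mathbf h)=\sum_{k=0}^r e^{h_1+\dots+h_k},\qquad Y(\mathbf h)=\sum_{k=0}^re^{h_1-h_2+\dots+(-1)^{k-1}h_k},\qquad Y'(\mathbf h)=Y(-\mathbf h),
$$
and
$$
\mathsf z(f)=\sum_{r\ge0}(\log Z)_*f^{\otimes r},\quad 
\mathsf y(f)=\sum_{r\text{ even}}(\log Y)_*f^{\otimes r},\quad 
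\mathsf w(f)=\sum_{r\text{ odd}}(\log Y')_*f^{\otimes r}.
$$
The terms with $r=0$ equal $\delta_0$, and all other terms have densities. Products and inverses of these measures are taken in the convolution algebra of finite signed measures on $[0,\infty)$.

The term of degree $r\geq1$ in each of $N,\mathsf z,\mathsf y,\mathsf w$ comes from an $r$-linear map of norm at most $r$. So these maps and their first two derivatives are bounded on every ball $\|f\|\le1-\delta$.

Identify $g\in L^1$ with the pair $(g(h),g(-h))_{h>0}$, and let
$$
A(f)=\begin{pmatrix}\mathsf z(f)^2&0\\ \mathsf w(f)^2&\mathsf y(f)^2\end{pmatrix}
$$
act on such pairs by convolution.

**Lemma 3.3.** *If $\|f\|<1$, then $DN(f)-A(f)$ is a compact operator on $L^1$.*

We shall move mass from the atom into $(0,1)$ by adding multiples of the probability density
$$
\phi_\tau(h)=\tau^{-1}e^{h/\tau}\mathbf 1_{\{h<0\}}.
$$
In this section and in the Appendix, $o(1)$ refers to convergence in norm as $\tau\to\infty$.

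**Lemma 3.4.** *Let $\theta\ge0$, $\|f\|+\theta<1$, $p=1-\int f$ and $\kappa=p^2/(p-\theta)^2$.*

*(i) We have $N(f+\theta\phi_\tau)=\kappa N(f)+B_\tau+o(1)$, where $B_\tau$ depends only on $\tau,p,\theta$.*

*(ii) If $\int g=0$, then $DN(f+\theta\phi_\tau)g\to\kappa\,DN(f)g$.*

*(iii) If $f\ge0$ and $\mathsf s\in\{\mathsf z,\mathsf y\}$, then $\mathsf s(f+\theta\phi_\tau)=\mathsf s(f)\,u_\tau+o(1)$. The measure $u_\tau$ on $[0,\infty)$ depends only on $\tau,p,\theta$ and the choice of $\mathsf s$, and*
$$
\|u_\tau-\delta_0\|\le\frac1{p-\theta}-\frac1p.
$$

Both lemmas are proved in the Appendix.

### 3.3 Proof of Theorem 3.2

Fix $J=2^q$. A family $(f_1,\dots,f_J)$ of almost everywhere positive functions is *admissible with atom $p\in(0,1)$* if

- each $f_j$ has integral $1-p$, and $N(f_1)=\dots=N(f_J)$;
- for $\mathsf s\in\{\mathsf z,\mathsf y\}$, each $\mathsf s(f_j)$ is invertible and

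$$
\|\mathsf s(f_j)^{-1}\|<e^{2/p},\qquad \sum_j\big\|\mathsf s(f_j)^{-2}\mathsf s(f_1)^2-\delta_0\big\|<\tfrac12. \tag{3.3}
$$

By (3.2), the laws $\mu_{f_j}$ are then isospectral. Since $V>0$ almost surely,
$$
2^{-k}\lambda_k(\mu_{f_j})=\mathbb E(V+V'-1)^k\longrightarrow p^2,
$$
where $V,V'$ are independent with law $\mu_{f_j}$. Thus every large enough $K$ satisfies

$$
\lambda_k(\mu_{f_j})\neq0\qquad\text{for all }k>K\text{ and all }j. \tag{3.4}
$$

The next proposition is the inductive step. It is essential that, for fixed $J$, the permitted step size depends only on $p$.

**Proposition 3.5.** *There is a nondecreasing function $\theta_0$, with $0<\theta_0(p)\le p^2/4$, for which the following holds. Let $(f_j)$ be admissible with atom $p$, let $0\le\theta\le\theta_0(p)$, and let $K$ satisfy (3.4). Let $\lambda_j^\tau\in\mathbb R^K$ converge to $(\lambda_k(\mu_{f_j}))_{k\le K}$ as $\tau\to\infty$. Suppose that the values $m_1,\dots,m_K$ computed from $\lambda_j^\tau$ by (2.4) do not depend on $j$.*

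*Then for large $\tau$ there is an admissible family $(\tilde f_j)$ with atom $p-\theta$ such that*
$$
\tilde f_j=f_j+\theta\phi_\tau+o(1),\qquad (\lambda_k(\mu_{\tilde f_j}))_{k\le K}=\lambda_j^\tau.
$$

*Proof.* Constants $C$ below depend only on $J$ and on a positive lower bound for $p$. Put $L_j=DN(f_j)$, $A_j=A(f_j)$, $\psi=\min_jf_j$, and
$$
\mathcal E=\{g\in L^1:\ \langle g\rangle_0=\dots=\langle g\rangle_K=0\}.
$$
Choose $e_0,\dots,e_K$, each equal to $\psi$ times a polynomial in $\gamma$, with $\langle e_i\rangle_k=\delta_{ik}$ for $0\le k\le K$. Then $\Pi g=g-\sum_i\langle g\rangle_ie_i$ is a projection onto $\mathcal E$.

*Step 1: $L_j$ restricts to an isomorphism of $\mathcal E$.* Apply Lemma 2.1(i) to each block, after appending an entry $1$, which does not change $\Delta$. It shows that $\langle L_jg\rangle_k$ is the integral of $g$ against a polynomial of degree at most $k$ in $\gamma$.

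Summing over all words on one side of the distinguished letter gives its neighbour the distribution $p^{-1}\mu_{f_j}$. So for $k\ge1$ the coefficient of $\gamma^k$ is $p^{-2}2^{-k}\lambda_k(\mu_{f_j})$.

Thus $L_j\mathcal E\subset\mathcal E$. A nonzero $g\in\mathcal E$ has a first nonzero moment $\langle g\rangle_k$, with $k>K$, and then $\langle L_jg\rangle_k\ne0$ by (3.4). Hence the restriction is injective.

By (3.3), $A_j$ is invertible and $\|A_j^{\pm1}\|\le C$. By Lemma 3.3, $L_j\Pi+I-\Pi$ is a compact perturbation of $A_j$. Therefore $L_j|_{\mathcal E}$ is Fredholm of index zero, and so it is invertible.

*Step 2: nonnegative solutions for the convolution parts.* Let $\eta_1,\dots,\eta_J\in\mathcal E$ have norm at most $1$. Put $\mathcal P=\sum_j|A_j^{-1}A_1-I|$, where the bars replace each entry by its variation measure.

This matrix is triangular. Its diagonal entries have norm less than $1/2$, and its off-diagonal entry has norm at most $C$. We can therefore define
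$$
g_0=\sum_j|A_j^{-1}\eta_j|,\qquad g=\sum_{i\ge0}\mathcal P^ig_0,\qquad a_j=A_j^{-1}(\eta_j+A_1g).
$$
Then $\|a_j\|\le C$ and $a_j\ge-g_0+g-\mathcal Pg=0$.

*Step 3: the linearized problem.* We claim that there is $R$, independent of $\tau$ and of the $\eta_j$, such that for all large $\tau$ one can find $x_j\in\mathcal E$ and a common $w\in L^1$ with

$$
\|x_j\|\le R,\qquad x_j\ge-R\psi,\qquad \|DN(f_j+\theta\phi_\tau)x_j-\eta_j-w\|\le\tfrac18. \tag{3.5}
$$

Put $w=\Pi A_1g$ and $x_j'=(L_j|_{\mathcal E})^{-1}\Pi A_ja_j$, so that $L_jx_j'=\eta_j+w$. Since $\Pi A_j-L_j\Pi$ is compact, so is $(L_j|_{\mathcal E})^{-1}\Pi A_j-I$. Hence $x_j'=a_j+b_j$, where $b_j$ lies in a compact set independent of the $\eta_j$.

Let $D_j=\kappa^{-1}DN(f_j+\theta\phi_\tau)-L_j$. For $\theta\le p^2/4$ we have $\|D_j\|\le C\theta$. With $\psi_1=\psi/\|\psi\|$, write
$$
x_j'=\big(a_j-\|a_j\|\psi_1\big)+\big(b_j+\|a_j\|\psi_1\big).
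$$
The first summand has norm at most $2C$. The second lies in a fixed compact set of functions with integral zero, on which $D_j\to0$ uniformly by Lemma 3.4(ii). Thus, uniformly in the $\eta_j$,
$$
\|D_jx_j'\|\le2C^2\theta+o(1).
$$
We choose $\theta_0(p)=\min\{p^2/4,\,1/(64C^2)\}$, with $C$ taken nonincreasing in $p$. Then $\|D_jx_j'\|\le1/16$ for large $\tau$.

Since $\psi>0$ almost everywhere, $\|(b+R'\psi)_-\|\to0$ as $R'\to\infty$, uniformly for $b$ in a compact set. Set
$$
x_j=\kappa^{-1}\big(x_j'+\Pi(b_j+R'\psi)_-\big).
$$
For a large fixed $R'$, the last inequality in (3.5) holds, and the norms $\|x_j\|$ are bounded. The lower bound follows from $a_j\ge0$, from $b_j+(b_j+R'\psi)_-\ge-R'\psi$, and from the boundedness of $e_i/\psi$. This proves the claim.

*Step 4: the iteration.* We have $\langle\phi_\tau\rangle_k\to0$ for $k\ge1$. Add to $f_j+\theta\phi_\tau$ a combination of $e_1,\dots,e_K$, with coefficients tending to zero, to obtain $F_j$ with
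$$
\int F_j=1-p+\theta,\qquad (\lambda_k(\mu_{F_j}))_{k\le K}=\lambda_j^\tau .
$$
For large $\tau$ we have $F_j\ge\frac34\psi$. By (3.2) and the hypothesis on $\lambda_j^\tau$, the differences $N(F_j)-N(F_1)$ lie in $\mathcal E$. Let $\varrho$ be the largest of their norms. Its initial value $\varrho_0$ tends to zero by Lemma 3.4(i).

If $\varrho>0$, apply (3.5) with $\eta_j=(N(F_1)-N(F_j))/\varrho$, and replace $F_j$ by $F_j+\varrho x_j$. The new value of $N(F_j)$ differs from the old value of $N(F_1)+\varrho w$ by at most
$$
\frac\varrho8+CR\varrho\big(\|F_j-f_j-\theta\phi_\tau\|+R\varrho\big).
$$
For large $\tau$ this is at most $\varrho/4$, so the new $\varrho$ is at most half the old one.

We repeat this operation. The accumulated corrections lie in $\mathcal E$, have norm at most $2R\varrho_0$, and are bounded below by $-2R\varrho_0\psi$. So for large $\tau$ all iterates are at least $\psi/2$, keep the prescribed moments, and satisfy the estimate above. They converge to functions $\tilde f_j=f_j+\theta\phi_\tau+o(1)$ with a common value of $N$.

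*Step 5: admissibility.* By Lemma 3.4(iii), $\mathsf s(\tilde f_j)=\mathsf s(f_j)u_\tau+o(1)$, with the same $u_\tau$ for all $j$. Since $\theta\le p^2/4$, we have $\|u_\tau-\delta_0\|\le1/3$. The Neumann series gives
$$
\|u_\tau^{-1}\|\le\exp\Big(\frac2{p-\theta}-\frac2p\Big).
$$
Hence the first strict inequality in (3.3) holds for large $\tau$, with $p-\theta$ in place of $p$. In the second, $u_\tau$ cancels, so the left side changes by $o(1)$. ∎

*Proof of Theorem 3.2.* We first construct one law with vanishing low odd moments. Let $f^0(h)=\frac12\phi_\tau(-h)$. Then $\mu_{f^0}\to\frac12(\delta_0+\delta_1)$ weakly, and $\|\mathsf y(f^0)-\delta_0\|=1/3$.

On $(0,\infty)^r$ we have $\tau^{-1}\log Z(\tau x)\to x_1+\dots+x_r$ in $C^1_{\rm loc}$. Lemma 6.1 therefore gives
$$
\mathsf z(f^0)=\sum_{r\ge0}(f^0)^{*r}+o(1)=(\delta_0-f^0)^{-1}+o(1).
$$
So $\mathsf y(f^0)$ and $\mathsf z(f^0)$ have inverses of norm at most $3/2+o(1)$. Let $\psi_0$ be the standard Gaussian density, and put
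$$
f_*=(1-\varepsilon)f^0+\varepsilon\psi_0\cdot\big(1+\pi(1-2\gamma)\big).
$$
Here $\pi$ is the odd polynomial of degree at most $2q-1$ for which $M_1,M_3,\dots,M_{2q-1}$ vanish for $\mu_{f_*}$. It solves a linear system with a fixed positive definite Gram matrix. For fixed $\varepsilon$, its coefficients tend to zero as $\tau\to\infty$.

Fix $\varepsilon$ small and then $\tau$ large. Then $f_*>0$, and $\mathsf y(f_*)$ and $\mathsf z(f_*)$ have inverses of norm at most $2$. Hence $(f_*,\dots,f_*)$ is admissible. Writing $\lambda_k^*=\lambda_k(\mu_{f_*})$, we have $\lambda_1^*=\lambda_3^*=\dots=\lambda_{2q-1}^*=0$.

Next we split this law into $2^q$ laws, using a new parameter $\tau$. Take $K\ge2q$ satisfying (3.4), and index the family by $\varsigma\in\{-1,1\}^q$. For $k=1,\dots,K$, define recursively
$$
\lambda^\tau_{\varsigma,k}=\pm\Big((\lambda_k^*)^2+\tau^{-1}+\max_{\varsigma'}\Phi_k(\lambda^\tau_{\varsigma',<k})-\Phi_k(\lambda^\tau_{\varsigma,<k})\Big)^{1/2}.
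$$
The sign is $\varsigma_i$ if $k=2i-1<2q$. Otherwise it is the sign of $\lambda_k^*$, taken to be $+$ if $\lambda_k^*=0$.

By induction, $\lambda^\tau_{\varsigma,k}\to\lambda_k^*$. By (2.4), the corresponding $m_k$ do not depend on $\varsigma$. Proposition 3.5 with $\theta=0$ now gives an admissible family with all the required sign patterns.

Finally, we remove the atom. Apply Proposition 3.5 repeatedly with $\theta=\theta_0(p)$. At each stage take $K\ge2q$ satisfying (3.4), and let $\lambda_j^\tau$ be the current values. Choose $\tau$ so large that each function changes by at most $2\theta$ in norm.

The atoms satisfy $p_{i+1}=p_i-\theta_0(p_i)$. They tend to zero because $\theta_0$ is positive and nondecreasing. The step sizes have a finite sum, so the functions converge in $L^1$ to probability densities on $\mathbb R$.

The limiting laws are absolutely continuous on $(0,1)$. They are isospectral because each $m_k$ is a polynomial in finitely many moments. The numbers $\lambda_1,\dots,\lambda_{2q}$ have not changed during the removal, so the signs are as required. ∎

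### 3.4 Applications

*Random walk in random environment.* By [4], isospectral laws have the same annealed return probabilities at all times. Theorem 3.2 thus gives arbitrarily many elliptic i.i.d. environments on $\mathbb Z$, distinct modulo reflection, with identical annealed return probabilities.

*Laws that are determined.* If $\mu=\check\mu$, all odd $\lambda_k$ vanish. By Theorem 3.1, no other law is isospectral to $\mu$. The same theorem shows that $\mu\mapsto\nu_\mu$ is injective on the class of laws whose odd moments $M_k$ are all nonnegative. This class contains all laws on $[1/2,1]$ and all $\mathrm{Beta}(a,b)$ laws with $a\ge b$.

*Random field Ising chain.* Let $\mathcal Z_n(\beta)$ be the partition function with coupling $\beta$, i.i.d. real fields $H_i$, and boundary spins $+$ and $-$. Let $\mu$ be the law of $e^{H_i}/(2\cosh H_i)$. By (2.2), $\mathcal Z_n(\beta)/\mathcal Z_n(0)=e^{\beta(n+1)}\Delta(1-e^{-4\beta})$. Hence, almost surely,
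$$
\frac1n\log\frac{\mathcal Z_n(\beta)}{\mathcal Z_n(0)}\longrightarrow\beta+\frac12\int\log\big(1-(1-e^{-4\beta})x^2\big)\,d\nu_\mu(x).
$$
When no moment condition is imposed on the fields, this function of $\beta$ therefore need not determine their law up to sign.

## 4. Gaussian fluctuations

The information lost in Theorem 3.2 is present in the covariances.

**Theorem 4.1.** *Let $\mu,\mu'$ be arbitrary laws on $[0,1]$. If $\nu_\mu=\nu_{\mu'}$ and $\Lambda_\mu=\Lambda_{\mu'}$, then $\mu'=\mu$ or $\mu'=\check\mu$.*

*Proof.* Suppose not. Let $k$ be the first order at which the moments of $\mu'$ and $\mu$ differ, and let $j$ be the corresponding order for $\mu'$ and $\check\mu$. Both are odd by Theorem 3.1. Exchanging $\mu$ and $\check\mu$ if necessary, assume $j\le k$. Then the odd moments $M_b$ with $b<j$ vanish for all three laws.

If $j=k$, then $\lambda_k=2M_k$ for each law, and Theorem 3.1 gives $M_k(\mu')=M_k(\check\mu)$. This contradicts the definition of $j$. Hence
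$$
j<k,\qquad M_j(\mu)=M_j(\mu')\ne0.
$$

Let $X,X'$ be independent and correspond to $\mu,\mu'$. Their sum is not almost surely zero, because $\mu'\ne\check\mu$. Define a linear functional on polynomials of degree at most $j$ by
$$
\mathcal L(x^b)=\mathbb E\big[(X+X')^{k-b}(1+XX')^b\big].
$$
Equation (2.3) gives $\mathcal L(1)=0$. For odd $b$ the exponent $k-b$ is even, and $1+XX'$ is positive whenever $X+X'\ne0$. Therefore

$$
\mathcal L(x^b)>0\qquad\text{for odd }b\le j. \tag{4.1}
$$

In the setting of Lemma 2.2, put
$$
P_l(x)=\mathbb E_i[T_l\mid X_i=x]-\mathbb E_i[T_l\mid X_i=0],
$$
where conditioning means substitution of the given value. This polynomial has degree at most $l$. It does not depend on $n$ or $i$ when $i$ is far from the ends, and its coefficient of $x^l$ is $(-4)^{-l}\mathbb E(X+X')^l$.

Let $l\le j$. By the hypotheses and Lemma 2.2, $T_kT_l-T_{k+l}$ has the same expectation under $\mathbb E_i$ and $\mathbb E_{i+1}$. These two product laws differ only at site $i$, where their moments first differ at order $k$. Lemma 2.1(ii) therefore gives $\mathbb E[s^k\widetilde T_l]=0$. The integrand is a polynomial after cancellation, which also defines it at $s=0$.

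We have
$$
s=\frac{X+X'}2,\qquad 2\tilde v-1=\frac{1+XX'}{X+X'}.
$$
The shortened chain has law $\mu'$ to the left of the merged site and $\mu$ to its right. Integrating over those sites and using $\mathcal L(1)=0$, we obtain

$$
\mathcal L(P_l)=0,\qquad 1\le l\le j. \tag{4.2}
$$

Let $\bar P_l$ be the analogue of $P_l$ with the law $\bar\mu=(\mu+\check\mu)/2$ on both sides. It is even, by reflection about site $i$. For $l<j$ only moments below order $j$ enter, so $P_l=\bar P_l$. For positive even $l<j$, this polynomial has degree exactly $l$. Hence (4.2) and $\mathcal L(1)=0$ show that $\mathcal L$ vanishes on all even polynomials of degree less than $j$. In particular, $\mathcal L(\bar P_j)=0$.

To pass from $\bar P_j$ to $P_j$, replace $\bar\mu$ by $\mu$ or $\mu'$ one site at a time. By Lemma 2.1(i), the replacement at site $a\neq i$ adds
$$
(-4)^{-j}M_j(\mu)\,\mathbb E\big[(X_{a-1}+X_{a+1})^j\mid X_i=x\big]
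$$
to the conditional expectation of $T_j$. This depends on $x$ only for $a=i\pm1$. Consequently
$$
P_j(x)=\bar P_j(x)+2(-4)^{-j}M_j(\mu)\sum_{b\text{ odd}}\binom jbM_{j-b}(\mu)\,x^b .
$$
The even moments $M_{j-b}(\mu)$ are nonnegative, and $M_0=1$. By (4.1), $\mathcal L(P_j)\ne0$, which contradicts (4.2). ∎

## 5. Discussions

1. The proof of Theorem 3.2 places mass extremely close to $V=1$ and gives no moment bound for $\log((1-V)/V)$. We do not know whether isospectral laws that are distinct modulo reflection can be supported in a compact subinterval of $(0,1)$. We also do not know whether this logarithm can be integrable for such laws.

2. By Theorem 3.1, each isospectral class embeds in a set of sign sequences. Theorem 3.2 shows that the sizes of these classes have no finite bound. Whether an infinite class exists is left open.

3. Theorem 4.1 uses the means as well as the covariances. We have not determined whether $\Lambda_\mu$ alone suffices.

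## 6. Appendix

We use an elementary case of the results of [6] and [2] on convergence of image measures.

**Lemma 6.1.** *Let $U\subset\mathbb R^d$ be open and $g\in L^1(U)$. Suppose that real functions $F_\tau$ converge to $F$ in $C^1_{\rm loc}(U)$, and that $\nabla F\ne0$ almost everywhere. Then $F_*g$ is absolutely continuous and $\|(F_\tau)_*g-F_*g\|\to0$.*

*Proof.* Taking images does not increase the norm. By approximation and a partition of unity, we may assume that $g$ is continuous and compactly supported in a small box on which, say, $\partial_1F\ge c>0$.

For large $\tau$, the maps $\Psi_\tau=(F_\tau,x_2,\dots,x_d)$ are injective on this box and converge in $C^1$. The image densities $(g/\partial_1F_\tau)\circ\Psi_\tau^{-1}$ converge boundedly and have supports in a fixed bounded set. So they converge in $L^1$. Now take first marginals. ∎

The functions $\ell_c$ are real analytic, since the roots are simple. They are not constant, even when one letter $v$ is frozen, provided another letter is free. To see this, let the free entries tend to values in $\{0,1\}$. Choose these values so that the frozen entry appears in the pattern $(1,v,0)$, or is preceded by $0$ if it is the last entry. By (2.1), all roots then tend to $0$ or $1$, whereas a constant root would stay in $(0,1)$.

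A nonconstant analytic function has nonzero gradient almost everywhere. Lemma 6.1 thus shows that $N(f)\in L^1$.

*Proof of Lemma 3.3.* Both operators are norm-convergent sums over the lengths $r',r''$ of the words $\mathbf h',\mathbf h''$ to the left and right of a distinguished letter $h$. We read these words outwards from $h$. It suffices to treat each pair of lengths. For $r'=r''=0$, both terms are the identity.

Otherwise, the term of $DN(f)$ has the form $g\mapsto\int g(h)\,\mathcal K(h)\,dh$. Here $\mathcal K(h)\in L^1$ is the sum of the images of $f^{\otimes(r'+r'')}$ under the maps $\ell_c$, with $h$ frozen. By Lemma 6.1, $\mathcal K$ is norm continuous. The corresponding kernel $\mathcal K_A(h)$ of $A(f)$ consists of translates of $L^1$ functions, so it extends continuously to each closed half-line.

We show that $\mathcal K(h)-\mathcal K_A(h)$ has norm limits as $h\to\pm\infty$. Its range is then relatively compact, which proves compactness of the operator.

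Let $v=1-\gamma(h)$. At $v=0$ and at $v=1$, the polynomial $\Delta$ splits into a left and a right factor. The full sequence has $[(r'+r''+2)/2]$ roots.

- At $v=1$ the factors have degrees $[(r'+1)/2]$ and $[(r''+1)/2]$, and their roots lie in $(0,1)$. There is one further root, equal to $0$, exactly when $r',r''$ are both even.
- At $v=0$ the degrees are $[r'/2]+1$ and $[r''/2]$. The left matrix is stochastic and has the simple root $1$. The other roots of the factors lie in $(0,1)$. There is one further root, equal to $0$, exactly when $r',r''$ are both odd.

The roots in $(0,1)$ are analytic functions of $\mathbf h'$ alone or of $\mathbf h''$ alone, and they are nonconstant by the argument above. So all roots are simple on an open set $U$ of full measure. They extend analytically in $v$ across the endpoint, locally on $U$. In particular, the bounded $\ell_c$ converge in $C^1_{\rm loc}(U)$, and their contributions to $\mathcal K(h)$ converge in norm.

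For the unbounded ones, compare coefficients in (3.1). The linear coefficient gives
$$
\sum_ce^{\ell_c}=\sum_Ie^{h(I)},
$$
where $I$ runs over nonempty intervals. For a word of odd length, the unique set with the largest number of runs is $I_*=\{1,3,5,\dots\}$. The sets with one run fewer are $I_*\triangle I$, with $I$ a nonempty interval. The ratio of the top two coefficients thus gives
$$
\sum_ce^{-\ell_c}=\sum_I\exp\sum_{i\in I}(-1)^ih_i .
$$
Only intervals containing the distinguished letter give unbounded terms. Therefore
$$
\begin{aligned}
\ell_{\max}-h&\to\log Z(\mathbf h')+\log Z(\mathbf h'')&&\text{as }h\to+\infty,\\
-\ell_{\min}-h&\to\log Y'(\mathbf h')+\log Y'(\mathbf h'')&&\text{as }h\to+\infty,\ \text{if }r',r''\text{ are odd},\\
-\ell_{\min}+h&\to\log Y(\mathbf h')+\log Y(\mathbf h'')&&\text{as }h\to-\infty,\ \text{if }r',r''\text{ are even}.
\end{aligned}
$$
These limits hold in $C^1_{\rm loc}(U)$. Indeed, the relevant quotient $(1-y)/v$, $y/v$ or $y/(1-v)$ is analytic up to the endpoint, and its value there has just been shown to be positive.

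The three limits describe exactly the entries $\mathsf z^2,\mathsf w^2,\mathsf y^2$ of $A(f)$. By Lemma 6.1, the contribution of the unbounded $\ell_c$ differs from $\mathcal K_A(h)$ by a term tending to zero in norm. ∎

*Proof of Lemma 3.4.* Expand $(f+\theta\phi_\tau)^{\otimes r}$ according to the set $S$ of positions carrying $\theta\phi_\tau$. Call these letters *marked*, and write $h_i=\tau x_i$ for $i\in S$. The $x_i$ have the fixed density $e^x\mathbf 1_{\{x<0\}}$. All series converge uniformly in $\tau$, so we may treat each pair $(r,S)$ separately. When Lemma 6.1 is applied with some variables frozen, we integrate over those variables by dominated convergence.

(i) Fix $x$. As $\tau\to\infty$ the marked entries $v_i$ tend to $1$, and the word splits into its maximal unmarked subwords. Let $c_0$ be their total number of roots. These roots are distinct on an open set of full measure. By Lemma 6.1 in the unmarked letters, the contribution of $\ell_1,\dots,\ell_{c_0}$ converges to that of these subwords.

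To the left of a maximal unmarked subword there is either nothing or a word ending in a marked letter. The total weight of these possibilities is
$$
1+\theta\sum_{r\ge0}(1-p+\theta)^r=\frac p{p-\theta}.
$$
The same holds on the right. Summing over $(r,S)$ gives $\kappa N(f)$.

It remains to treat $c>c_0$. Now freeze the unmarked letters, and put
$$
W_c(x)=\max_{c(I)=c}\ \sum_{i\in I\cap S}x_i.
$$
By (3.1), $\ell_1+\dots+\ell_c=\tau W_c+O(1)$. Hence $\ell_c/\tau\to\zeta_c:=W_c-W_{c-1}$, and $\zeta_c$ is nonincreasing in $c$. A set with $c$ runs can avoid $S$ exactly when $c\le c_0$. Thus $\zeta_c=0$ for $c\le c_0$ and $\zeta_c<0$ for $c>c_0$.

Outside finitely many hyperplanes, all maximizers for $W_c$ have the same intersection $S_c$ with $S$, and $S_c$ is locally constant. If $\zeta_c=\zeta_{c+1}$ on an open set, then $\mathbf 1_{S_{c-1}}+\mathbf 1_{S_{c+1}}=2\cdot\mathbf 1_{S_c}$, which forces $\zeta_c=0$. After removing finitely many more hyperplanes, each $\zeta_c$ with $c>c_0$ therefore differs from all the others.

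At $\omega=e^{-\ell_c}$, the right side of (3.1) is then dominated by two groups of terms: those with $(c(I),I\cap S)$ equal to $(c,S_c)$ or to $(c-1,S_{c-1})$. All other terms are exponentially smaller, locally uniformly in $x$. The two groups cancel to leading order, because the whole sum is zero. Implicit differentiation gives, for $i\in S$,
$$
\frac{\partial(\ell_c/\tau)}{\partial x_i}
=\frac{\sum_I(-\omega)^{c(I)}e^{h(I)}\mathbf 1_I(i)}{\sum_I(-\omega)^{c(I)}e^{h(I)}c(I)}
\longrightarrow\mathbf 1_{S_c}(i)-\mathbf 1_{S_{c-1}}(i).
$$
So $\ell_c/\tau\to\zeta_c$ in $C^1_{\rm loc}$ off the hyperplanes, and $\nabla\zeta_c\neq0$ there.

By Lemma 6.1 we may replace $\ell_c$ by $\tau\zeta_c(x)$, with error $o(1)$. This expression does not involve the unmarked letters, so they contribute only powers of $1-p$. The sum of these contributions is $B_\tau$.

(ii) Apply (i) to $f$ and to $f+\varepsilon g$, which have the same $p$. Subtract and divide by $\varepsilon$. The bound on second derivatives gives
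$$
\limsup_{\tau\to\infty}\|DN(f+\theta\phi_\tau)g-\kappa DN(f)g\|=O(\varepsilon).
$$
Let $\varepsilon\to0$.

(iii) Write $\mathsf s(f)=\delta_0+\sigma$ with $\sigma\in L^1$. This is the contribution of the words without marked letters.

For any other word, let $r_0+1$ be the first marked position. Split the sum defining $Z$ or $Y$ as $\Sigma_0+\Sigma_1$, where $\Sigma_0$ contains the terms with $k\le r_0$. The marked part of each exponent in $\Sigma_1$ is $\tau$ times a nonzero linear form in $x$. Let $\Xi(x)$ be the maximum of these forms. Outside finitely many hyperplanes, $\Xi\ne0$ and $\tau^{-1}\log\Sigma_1\to\Xi$ in $C^1_{\rm loc}$. There are three cases.

(a) *$\Xi>0$.* By Lemma 6.1 in $x$, we may replace $\log(\Sigma_0+\Sigma_1)$ by $\tau\Xi$. The total contribution is $\beta_\tau+o(1)$, where $\beta_\tau$ is the dilation by $\tau$ of a fixed absolutely continuous measure on $(0,\infty)$.

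(b) *$\Xi<0$ and $r_0=0$.* Here $\Sigma_0=1$. Apply Lemma 6.1 to $\tau^{-1}\log\Sigma_1$, and then take the image under $\xi\mapsto\log(1+e^{\tau\xi})$. The total contribution is $\alpha_\tau+o(1)$, where $\alpha_\tau\ge0$ has a fixed mass $\alpha$ and converges weakly to $\alpha\delta_0$.

(c) *$\Xi<0$ and $r_0\ge1$.* By Lemma 6.1 in the unmarked letters, we may replace $\log(\Sigma_0+\Sigma_1)$ by $\log\Sigma_0$. For $\mathsf s=\mathsf y$, the condition $\Xi<0$ forces the first marked letter to carry the sign $+$, so $r_0$ is even. For both choices of $\mathsf s$, the first $r_0$ letters thus form a word counted in $\sigma$, and the remaining letters form a word of case (b). The total contribution is $\alpha\sigma+o(1)$.

The measures $\alpha_\tau$ and $\beta_\tau$ depend on $f$ only through $p$. Their total mass is at most
$$
\sum_{r\ge0}\big((1-p+\theta)^r-(1-p)^r\big)=\frac1{p-\theta}-\frac1p.
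$$
Continuity of translations in $L^1$ gives $\sigma*\alpha_\tau=\alpha\sigma+o(1)$ and $\mathsf s(f)*\beta_\tau=\|\mathsf s(f)\|\,\beta_\tau+o(1)$. The number $\|\mathsf s(f)\|\ge1$ depends only on $p$. The assertion therefore holds with
$$
u_\tau=\delta_0+\alpha_\tau+\beta_\tau/\|\mathsf s(f)\|. \qquad ∎
$$
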